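# Complementarity Squares the Learning Rate of Nash Treatment Regimes under Unknown Network Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

A Nash regime is an individualized treatment regime from which nobody gains by deviating when everyone else complies. Existing guarantees for learning one require an observed network, a linear treatment contrast and a margin condition. We determine the minimax regret, up to logarithmic factors, without any of these, when treatments are strict complements and the experiment runs in waves. With $N$ units in total and effects that are $p$-Hölder in $q$ covariates, $p\le1$, the regret is $N^{-2p/(2p+q)}$ at every level of network sparsity. This is the square of the minimax regret without interference. The rate is attained with order $\log^2N$ waves, and on dense networks that many are necessary for any polynomial rate. The procedure is a bracketing search whose length does not depend on the number of types of individuals. It requires neither a contraction nor a unique equilibrium. With the same number of waves, the population-optimal regime can be learned only at a logarithmic rate. If complements are replaced by substitutes, Nash regimes can be learned only at a logarithmic rate, however many waves are used.

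## 1 Introduction

Without interference, learning an optimal individualized treatment regime is a classification problem. If the conditional treatment effect is $p$-Hölder in $q$ covariates, the minimax regret from $N$ units is of order $N^{-p/(2p+q)}$. Faster rates are usually obtained from a margin condition, which says that few people are nearly indifferent between the treatments (Mammen and Tsybakov, 1999; Audibert and Tsybakov, 2007; Qian and Murphy, 2011).

Under interference, a person's best treatment depends on how others are treated. Xia, Zhang and Kong (2026) proposed to target a *Nash regime*, under which every prescribed treatment is a best response to the rest. They showed that one exists when treatments are complements. From a single observed network with $n$ units and edge density of order $\rho$, their excess regret bound is at best of order $\{\log n/(n\rho)\}^{p/(2p+2q)}$, with a further term $\sqrt\rho$ under a constant propensity score. It assumes a margin condition and a contrast that is linear in the fraction of treated neighbors. Linearity is what permits extrapolation, because in a dense network the observed exposures concentrate and may lie far from equilibrium. This leaves open how well a Nash regime can be learned without such a model, and how much experimentation it takes.

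We find that complementarity makes the problem statistically easier than it is without interference. Consider a complete network with treatment effect $\phi(x)+\kappa\bar a$, where $\bar a$ is the treated fraction and $\kappa>0$. Suppose effects are known to within $\epsilon$. If much more than a fraction $\epsilon/\kappa$ of the population is untreated and too close to call, we can treat them all. Their effects then rise by much more than $\epsilon$, and treating them becomes correct. Doubt can therefore persist only for a fraction $O(\epsilon)$ of people, each of whom loses $O(\epsilon)$. The difficulty is that such a move can start a long cascade, and each step of the cascade would seem to need its own experiment. Moreover, randomizing treatments disturbs the very exposures under study.

Several literatures bear on this problem. Wager and Xu (2021) and Viviano and Rudder (2020) use perturbed assignments over successive experiments to maximize an overall objective. Nash regimes are analogous to performatively stable predictors. Retraining finds those under a contraction condition (Perdomo et al., 2020), finding one is hard in general (Anagnostides et al., 2026), and online algorithms yield stable mixtures (Farina and Perdomo, 2026). Equilibria under complementarity are Tarski fixed points (Topkis, 1979; Milgrom and Roberts, 1990). Finding such a point on the grid $[L]^k$ takes $\Omega(\log^2L)$ exact evaluations for $k=2$ (Etessami et al., 2020). For fixed $k$ it takes $(\log L)^{\Theta(\log k)}$ evaluations (Chen et al., 2026a), and a quasipolynomial-time algorithm is known (Chen et al., 2026b). In our problem the dimension grows polynomially with $N$, and evaluations are noisy.

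The paper makes three contributions.

First, we show that under strict complementarity an approximate Nash regime can be found with $O(\log^2(1/\epsilon))$ approximate evaluations of the treatment effect, in any dimension. Its regret is $O(\epsilon^2)$. Each evaluation needs accuracy only in proportion to the size of the group being examined, which is what a randomized experiment can deliver.

Second, we turn this search into an experiment that never observes the network. With $T$ waves and $N$ units in total, the minimax regret is
$$N^{-2p/(2p+q)}+e^{-\Theta(\sqrt T)},$$
up to a logarithmic factor in the first term. The upper bound holds from bounded average degree to the complete graph. The first term is necessary at every sparsity level, and the second on the complete graph.

Third, we show that the result fails for weak complements, for substitutes, and for the population-optimal regime.

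Some ingredients are borrowed. Bracketing between sub- and supersolutions is standard in Tarski algorithms (Fearnley, Pálvölgyi and Savani, 2022), and Haslebacher and Lill (2026) search along level sets. Tipping a group of nearly indifferent players is familiar from contagion arguments (Morris, 2000). Our lower bound on the number of waves adapts the hidden path of Etessami et al. (2020) to real-valued, strictly complementary responses.

Section 2 describes the model and the procedure, Section 3 states the results, and Section 4 discusses their limits. Proofs are in the supplementary material that follows.

## 2 Methodology

An experiment has $T$ waves. Each wave uses a fresh network of $n\ge2$ units, such as a new village, and $N=nT$. Unit $i$ has covariates $X_i\in\mathcal X=[0,1]^q$, a latent variable $U_i$, a treatment $A_i\in\{0,1\}$, an outcome $Y_i$ and a neighborhood $\mathcal N_i$. Fix $\Gamma\ge1$ and $p\in(0,1]$. The network follows the random-graph model of Li and Wager (2022) and Xia, Zhang and Kong (2026).

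**Assumption 1 (Network generation).** The pairs $(X_i,U_i)$ are i.i.d., $U_i$ is independent of $X_i$, and $X_i$ has a density with values in $[1/\Gamma,\Gamma]$. Given these pairs, undirected edges are independent with probabilities $\rho G(X_i,U_i,X_j,U_j)$. Here $\rho\in[1/n,1]$, and $G$ is symmetric with values in $[1/\Gamma,1]$.

**Assumption 2 (Outcomes).** For some $k\ge1$ and some map $w$ from $\mathcal X$ to the probability simplex in $\mathbb R^k$, the exposure of unit $i$ is
$$\bar A_i=|\mathcal N_i|^{-1}\sum_{j\in\mathcal N_i}A_jw(X_j),$$
with $\bar A_i=0$ for an isolated unit. Given the units, the edges, the treatments and all earlier waves, the outcomes are independent with means $\mu(X_i,\bar A_i)+A_i\delta(X_i,\bar A_i)$. The outcomes, $\mu$ and $\mu+\delta$ take values in $[-1,1]$.

**Assumption 3 (Smoothness).** On $\{s\ge0:\|s\|_1\le1\}$, the functions $\mu(x,\cdot)$ and $\delta(x,\cdot)$ are $\Gamma$-Lipschitz in the $\ell_1$ norm. Replacing the first argument $x$ by $x'$ changes $\delta$ and $G$ by at most $\Gamma\|x-x'\|_\infty^p$.

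**Assumption 4 (Strict complementarity).** If $s\le s'$ coordinatewise, then $\delta(x,s')-\delta(x,s)\ge\|s'-s\|_1/\Gamma$.

Anonymous interference is the case $k=1$. A larger $k$ allows different kinds of neighbors to matter differently. Assumption 4 is a strict form of the complementarity condition in Theorem 2(i) of Xia, Zhang and Kong (2026). The functions $G,w,\mu,\delta$ are unknown, and $\mu$ need not be smooth in $x$.

### 2.1 Nash regimes and regret

Suppose units are treated independently with probabilities $\pi(X_i)$. The conditional treatment effect in a network of size $n$ and its large-degree limit are
$$\tau_n(x;\pi)=E\{\delta(X_i,\bar A_i)\mid X_i=x\},\qquad \tau(x;\pi)=E\,\delta\{x,s_\pi(x,U)\},$$
where
$$s_\pi(x,u)=\frac{E\{G(x,u,X,U)\pi(X)w(X)\}}{E\,G(x,u,X,U)}.$$

A regime is a map $d:\mathcal X\to\{0,1\}$. We identify it with the set it treats, and write $|d|$ for the volume of that set. Following Xia, Zhang and Kong (2026), its regret is
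$$\mathcal R(d)=E\big[\{(1-2d(X))\,\tau(X;d)\}_+\big],$$
the average gain available from unilateral deviation. A Nash regime has regret zero. Replacing $\tau$ by $\tau_n$ gives the regret $\mathcal R_n(d)$ in a network of the actual size.

Put $c_0=\Gamma^{-3}(1-e^{-1/(2\Gamma)})$ and $K=\Gamma^3/c_0$. Let $f$ denote either $\tau_n/c_0$ or $\tau/c_0$. Lemma 1 in the supplementary material shows that, for all $x$ and all $\pi\le\pi'$,
$$\int(\pi'-\pi)\ \le\ f(x;\pi')-f(x;\pi)\ \le\ K\int(\pi'-\pi).\tag{1}$$
The search uses no other property of $f$. Comparing with $\pi\vee\pi'$ shows that $|f(x;\pi')-f(x;\pi)|\le K\int|\pi'-\pi|$ for arbitrary $\pi,\pi'$.

### 2.2 A bracketing search

**Definition 1.** A *bracket* is a pair of regimes $l\subset u$ such that $f(\cdot;l)\ge0$ on $l$ and $f(\cdot;u)\le0$ off $u$.

By (1), any regime between $l$ and $u$ gives a best response to everyone outside $u\setminus l$. The pair $(\emptyset,\mathcal X)$ is a bracket, and the search narrows it.

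Fix $\epsilon\in(0,1)$ and a partition of $\mathcal X$ into cells of volume at most $\epsilon$. All sets in the algorithm are unions of cells. A *part of volume $v$* of a set is a union of its cells with volume in $[v,v+\epsilon]$. Define
$$\gamma=\frac K{K+1},\quad M=K(K+1),\quad H=M+4K,\quad B=8H,\quad \eta=\frac1{8B}.$$
A *call* $(d,S)$ returns a function $\hat f$ on $S$ that is constant on cells. The call is *accurate* if
$$\sup_{x\in S}|\hat f(x)-f(x;d)|\le\eta(|S|+\epsilon).\tag{2}$$

**Algorithm 1.** Start from $l=\emptyset$ and $u=\mathcal X$. While $\Delta=|u\setminus l|\ge B\epsilon$, run the following round.

1. Set $a=\Delta/B$, $S=u\setminus l$, $d=l$ and $\sigma=+$.
2. *Climb.* Call $(d,S)$ and set $W=\{x\in S\setminus d:\hat f(x)\ge-a/2\}$.
   - (a) If $|d\setminus l|+|W|\ge\Delta/2$, add to $d$ a part of $W$ of volume $\Delta/2-|d\setminus l|$, and go to Step 3.
   - (b) Otherwise, if $|W|\le a/(4K)$, set $u=d\cup W$ and end the round.
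   - (c) Otherwise, add $W$ to $d$ and repeat Step 2.
3. *Respond.* Call $(d,S)$. Set $W=\{x\in S\setminus d:\hat f(x)\ge-a/2\}$ if $\sigma=+$, and $W=\{x\in S\cap d:\hat f(x)\le a/2\}$ if $\sigma=-$. If $|W|\ge a$, switch the treatment of a part of $W$ of volume $a$, make the result the new $l$ (if $\sigma=+$) or the new $u$ (if $\sigma=-$), and end the round. Otherwise set $d'=d\,\triangle\,W$.
4. *Screen.* Set $S'=\{x\in S:(2d'(x)-1)\hat f(x)\le(M+2K)a\}$.
   - (a) If $|S'\setminus d'|\ge Ha$, let the new $l$ be $d'$ plus a part of $S'\setminus d'$ of volume $Ha$, and end the round.
   - (b) Otherwise, if $|S'\cap d'|\ge Ha$, let the new $u$ be $d'$ minus a part of $S'\cap d'$ of volume $Ha$, and end the round.
5. *Shrink.* If $\gamma a<\epsilon$, stop and output $\hat d=d'$. Otherwise reverse $\sigma$ if $|W|<a/(K+1)$, replace $(d,S,a)$ by $(d',S',\gamma a)$, and go to Step 3.

Once $\Delta<B\epsilon$, call $(l,u\setminus l)$ and output $\hat d=l\cup\{x\in u\setminus l:\hat f(x)>0\}$.

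Step 2 moves to the middle of the bracket while tolerating losses of size $a$. Step 3 then reduces the tolerance geometrically. If many people switch to treatment, those already treated become better off. If few switch, the untreated can gain little by deviating. In both cases one side's tolerance falls by the factor $\gamma$, and the regime moves too little to leave the middle of the bracket. Step 4 keeps the undecided group small.

### 2.3 Implementation details

The cells are cubes of side $h$. To answer a call $(d,S)$, we run $r$ waves. Units outside $S$ follow $d$. Units in $S$ independently receive the opposite treatment with probability $\eta/K$. On each cell of $S$, we let $\hat f$ be the pooled difference between the treated and untreated outcome means, divided by $c_0$. The mean of an empty arm is set to zero.

This randomization shifts $f$ by at most $\eta|S|$, which is the first term in (2). Every cell in $S$ keeps a fixed amount of overlap, so its sampling error does not grow as $S$ shrinks.

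Let $C_1$ be the constant in Proposition 1 below. For large constants $C_3$ and then $C_2$, we take
$$\epsilon=C_2\Big\{\Big(\frac{\log^3N}{N}\Big)^{p/(2p+q)}+e^{-\sqrt{T/C_1}}\Big\},\qquad h=\frac1{\lceil(C_3/\epsilon)^{1/p}\rceil},\qquad r=\Big\lfloor\frac{T}{C_1\log^2(e/\epsilon)}\Big\rfloor.\tag{3}$$
If $\epsilon\ge1$, we output any regime.

## 3 Theoretical results

Constants $c,C>0$ depend only on $(\Gamma,p,q)$ and may change from line to line.

### 3.1 Regret under strict complementarity

**Proposition 1.** Algorithm 1 makes at most $C_1\log^2(e/\epsilon)$ calls, where $C_1$ depends only on $K$. If (1) holds and all calls are accurate, then the loss $\{(1-2\hat d)f(\cdot;\hat d)\}_+$ is at most $2KB\epsilon$ everywhere, and it vanishes outside a set of volume $B\epsilon$.

**Theorem 1.** Under Assumptions 1–4, for all $n\ge2$, $T\ge1$, $k\ge1$ and $\rho\in[1/n,1]$, the following hold.

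(i) The procedure uses at most $T$ waves, and
$$E\,\mathcal R_n(\hat d)\le C\Big\{\Big(\frac{\log^3N}{N}\Big)^{2p/(2p+q)}+e^{-c\sqrt T}\Big\}.$$
With probability at least $1-C/N$, at most a fraction $C\epsilon$ of the population gains by deviating from $\hat d$, and nobody gains more than $C\epsilon$.

(ii) If $C_2\sqrt{k/(n\rho)}$ is added to $\epsilon$ in (3), then $E\,\mathcal R(\hat d)$ satisfies the same bound with the additional term $Ck/(n\rho)$.

The bound in (i) involves neither $\rho$ nor $k$. A large multiple of $\log^2N$ waves makes its second term negligible. For $p=q=1$, the exponent of $N$ is $2/3$. The minimax exponent without interference is $1/3$, and the exponent in the bound of Xia, Zhang and Kong (2026) is at most $1/4$. Their setting differs from ours: it uses one network, allows observational data, and does not require complementarity.

**Remark 1.** Proposition 1 also applies to a model fitted on a single network. Suppose (1) holds and an estimator of $\tau(x;d)$ has error at most $\epsilon_0$ uniformly in $(x,d)$, with $\tau$ Hölder in $x$. Answering the calls with this estimator on fine enough cells gives regret $O(\epsilon_0^2)$, with no margin condition.

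### 3.2 Optimality of the rate and of the number of waves

In all lower bounds, $\Gamma\ge56q$, the covariates are uniform and $G\equiv1$. The infimum is over all randomized $T$-wave procedures. These may know $\rho$ and $w$, observe the network, and assign treatments in any way that depends on the current covariates, the current network and earlier waves.

**Theorem 2.** Take suprema over models satisfying Assumptions 1–4. The following bounds hold for $\mathcal R$, and also for $\mathcal R_n$.

(i) For every $\rho\in[1/n,1]$, and already for $k=1$,
$$\inf\sup E\,\mathcal R(\hat d)\ge cN^{-2p/(2p+q)}.$$

(ii) For $\rho=1$, and already for $k\le2$,
$$\inf\sup E\,\mathcal R(\hat d)\ge ce^{-C\sqrt T}.$$

Thus both terms in Theorem 1(i) are necessary. On dense networks, no fixed number of experiments is consistent, however large they are. Any polynomial rate requires order $\log^2N$ waves, and that order already gives the optimal rate up to logarithms.

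### 3.3 Weak complements, population value and substitutes

Let $V(d)=E[\mu\{X,s_d(X,U)\}+d(X)\delta\{X,s_d(X,U)\}]$ be the population value.

**Theorem 3.** Let Assumptions 1–3 hold.

(i) If $\delta(x,\cdot)$ is only required to be nondecreasing, then $\inf\sup E\,\mathcal R(\hat d)\ge cN^{-p/(2p+q)}$.

(ii) Under Assumption 4, with $\rho=1$ and $k=1$,
$$\inf\sup E\{\sup_dV(d)-V(\hat d)\}\ge c/T.$$

(iii) Suppose instead that $\delta(x,s)-\delta(x,s')\ge\|s'-s\|_1/\Gamma$ whenever $s\le s'$. Then, with $\rho=1$ and some $k\le C\log^2N$,
$$\inf\sup E\,\mathcal R(\hat d)\ge c(\log N)^{-4}$$
for every $T$. This holds even among models that have a Nash regime.

Part (i) is the classical lower bound without interference, included for comparison. Part (ii) shows that, within the same class of models, a polynomial rate for population value needs polynomially many waves. Part (iii) follows by reduction from the query lower bound of Chen, Cheng and Tang (2017).

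## 4 Discussion

Xia, Zhang and Kong (2026) used complementarity to prove that a Nash regime exists. In its strict form, complementarity also determines how well one can be learned. It replaces the margin condition, and it reduces a high-dimensional equilibrium search to order $\log^2N$ experiments that do not need the network to be measured.

Several questions remain open. The procedure uses a known $\Gamma$, and its constants are large. We have not evaluated it numerically. The rates leave a logarithmic gap and cover only $p\le1$. Finally, our lower bound on the number of waves uses a two-dimensional exposure, so fewer waves may suffice under anonymous interference.

# Supplementary material

## S1 Properties of the treatment effect

We use the elementary bound $E\{1+\mathrm{Bin}(m,\theta)\}^{-1}\le\{(m+1)\theta\}^{-1}$.

**Lemma 1.** Under Assumptions 1–3, for every $\pi$,
$$|\tau_n(x;\pi)-\tau_n(x';\pi)|\le C\|x-x'\|_\infty^p,\qquad|\tau_n(x;\pi)-\tau(x;\pi)|\le C\sqrt{k/(n\rho)}.$$
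If Assumption 4 also holds, then (1) holds for both choices of $f$.

*Proof.* Condition on $(X_i,U_i)=(x,u)$ and put $g=E\,G(x,u,X,U)$. The degree of $i$ is $\mathrm{Bin}(n-1,\rho g)$. It is positive with probability at least $1-e^{-1/(2\Gamma)}$. Given the degree, the neighbors' characteristics are i.i.d., with density $G/g\in[1/\Gamma,\Gamma]$ relative to the population law.

For $\pi\le\pi'$, couple the treatments monotonically. Then $\bar A_i\le\bar A_i'$. Given any positive degree, $\|\bar A_i'-\bar A_i\|_1$ has mean $\|s_{\pi'}(x,u)-s_\pi(x,u)\|_1$. This lies between $\Gamma^{-2}$ and $\Gamma^2$ times $\int(\pi'-\pi)$. Assumptions 3 and 4 now give (1) for both $\tau_n$ and $\tau$.

Given degree $m\ge0$, a variance calculation gives $E\|\bar A_i-s_\pi(x,u)\|_1\le\{2k/(m+1)\}^{1/2}$. Jensen's inequality and the binomial bound prove the second inequality of the lemma.

For the first, generate the neighborhoods $\mathcal N,\mathcal N'$ at $x,x'$ from common uniform variables. The two exposures differ in $\ell_1$ by at most $2|\mathcal N\triangle\mathcal N'|/|\mathcal N\cup\mathcal N'|$, with $0/0=0$. Given all characteristics and the union, each member of the union lies in the symmetric difference with probability at most $\Gamma^2\|x-x'\|_\infty^p$. Assumption 3 completes the proof. ∎

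## S2 Proof of Proposition 1

**Number of calls.** This part does not use accuracy. All regimes formed in a round lie between $l$ and $u$. Write $a_0=\Delta/B\ge\epsilon$.

Each use of Step 2(c) adds volume more than $a_0/(4K)$, so Step 2 makes at most $2KB+1$ calls. Step 3 makes at most $1+(K+1)\log(1/\epsilon)$ calls.

A round that ends in Step 2(b) leaves width less than $\Delta/2$. Otherwise Step 3 starts with $|d\setminus l|\in[\Delta/2,\Delta/2+\epsilon]$. The subsequent moves from $d$ to $d'$ switch a total volume of at most $a_0\sum_{j\ge0}\gamma^j=(K+1)a_0$. The move that ends the round switches at most $(H+1)a_0$. Since
$$(K+H+3)a_0\le2Ha_0=\Delta/4,$$
the new width is at most $3\Delta/4$. There are therefore $O(\log(e/\epsilon))$ rounds, which proves the bound on the number of calls.

**Correctness of Step 2.** Assume that a round starts with a bracket. Whenever $|S|\le Ba$ and $a\ge\epsilon$, (2) gives an error of at most $a/4$. In particular, this applies in Step 2.

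Every point added in Step 2 has $f\ge-3a/4$ when it is added, and later additions only raise $f$. Hence $f(\cdot;d)\ge-a$ on $d$ throughout this step.

In Step 2(b), a point of $S\setminus(d\cup W)$ has $f(x;d)<-a/4$. It therefore has $f(x;d\cup W)\le-a/4+K|W|\le0$. A point outside the old $u$ has $f(x;d\cup W)\le f(x;u)\le0$. Thus the new pair is a bracket.

**Correctness of Steps 3–5.** We show that the following hold at every entry to Step 3.

- (I1) $S\subset u\setminus l$, $|S|\le Ba$ and $a\ge\epsilon$.
- (I2) $(2d-1)f(\cdot;d)\ge Ma$ on $(u\setminus l)\setminus S$.
- (I3) If $\sigma=+$, then $f(\cdot;d)\ge-a$ on $d$. If $\sigma=-$, then $f(\cdot;d)\le a$ off $d$.

They hold at the first entry, where (I2) is vacuous. Exchanging the names of the treatments preserves (1) and interchanges the two values of $\sigma$. We may therefore suppose $\sigma=+$.

We have $f(\cdot;d)\ge-a$ on $d\cup W$. If $|W|\ge a$, adding a volume of at least $a$ raises $f$ by at least $a$. So Step 3 produces a bracket.

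Now let $m=|W|<a$. Off $d'$ we have $f(\cdot;d)\le0$. This follows from the definition of $W$ on $S$, from (I2) on the rest of $u\setminus l$, and from the bracket property off $u$. By (1),
$$f(\cdot;d')\ge-a+m\ \text{ on }d',\qquad f(\cdot;d')\le Km\ \text{ off }d'.\tag{4}$$
In particular, $(2d'-1)f(\cdot;d')\ge-Ka$ everywhere.

On $S$ we have $|\hat f-f(\cdot;d')|\le a/4+Ka\le2Ka$. Consequently
$$|f(\cdot;d')|\le Ha\ \text{ on }S',\qquad(2d'-1)f(\cdot;d')\ge\gamma Ma\ \text{ on }(u\setminus l)\setminus S'.\tag{5}$$
For the second inequality, points of $S\setminus S'$ satisfy the stronger bound $Ma$. Points outside $S$ satisfy the bound $(M-K)a=\gamma Ma$, by (I2).

In Step 4(a), every point of the new $l$ has $f(\cdot;d')\ge-Ha$, by (4) and (5). The added volume raises $f$ by at least $Ha$, so the new pair is a bracket. Step 4(b) is symmetric.

If neither case applies, then $|S'|<2Ha\le B\gamma a$. When the round continues, this gives (I1) for the next entry, and (5) gives (I2). If $m\ge a/(K+1)$, the first part of (4) gives (I3) with tolerance $\gamma a$ and the same sign. Otherwise the second part gives (I3) with tolerance $\gamma a$ and the opposite sign.

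**The output.** If the algorithm stops in Step 5, then $a<2\epsilon$. By (5) and the bracket property, the loss vanishes outside $S'$, which has volume at most $4H\epsilon\le B\epsilon$. By (4), the loss is at most $2K\epsilon$.

Otherwise the loss vanishes outside $u\setminus l$, which has volume less than $B\epsilon$. On this set, $\hat d$ follows the sign of $\hat f$, and
$$|\hat f-f(\cdot;\hat d)|\le\eta(B+1)\epsilon+KB\epsilon\le2KB\epsilon.$$
This bounds the loss. ∎

## S3 Proof of Theorem 1

**Lemma 2.** Pool $r$ waves that use a fixed $\pi$. Fix a cell $Q$ and an arm $a$. Put $\xi_i=I(X_i\in Q,A_i=a)$, $\omega=E\xi_i$ and $\theta=E(Y_i\mid\xi_i=1)$. Let $\hat\theta$ be the mean outcome among units with $\xi_i=1$. If $t\ge1$ and $nr\omega\ge8t$, then
$$P\big\{|\hat\theta-\theta|>C\sqrt{t/(nr\omega)}\big\}\le Ce^{-t}.$$

*Proof.* Let $J=\sum_i\xi_i$ and $\bar J=nr\omega$. By Chernoff's bound, $J\in[\bar J/2,2\bar J]$ except with probability $2e^{-t}$.

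Write $Z_i=(X_i,U_i,A_i)$ and let $Z$ collect these variables. Put $m_i=\mu(X_i,\bar A_i)+A_i\delta(X_i,\bar A_i)$ and $g_i=E(m_i\mid Z)$. Then
$$\sum_i\xi_i(Y_i-\theta)=\sum_i\xi_i(Y_i-m_i)+\sum_i\xi_i(m_i-g_i)+\sum_i\xi_i(g_i-\theta)=:V_1+V_2+V_3.$$

Given $Z$ and the edges, Hoeffding's inequality gives $|V_1|\le C\sqrt{Jt}$ except with probability $2e^{-t}$.

Given $Z$, the edges are independent, and each enters at most two terms of $V_2$. Finner's (1992) inequality states that $E\prod_i\psi_i\le\prod_i(E\psi_i^2)^{1/2}$ for nonnegative functions of independent variables when each variable enters at most two functions. With Hoeffding's lemma, it yields $E(e^{\lambda V_2}\mid Z)\le e^{\lambda^2J}$. So $V_2$ obeys the same bound as $V_1$.

For $V_3$, take $j\ne i$ in the same wave. Deleting $j$ changes $m_i$ only if the edge $ij$ is present. In that case it changes $m_i$ by at most $4\Gamma/(1+|\mathcal N_i\setminus\{j\}|)$. Given $Z$, the count in the denominator is independent of that edge and stochastically dominates $\mathrm{Bin}(n-2,\rho/\Gamma)$. The expected change is therefore at most
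$$\rho\cdot4\Gamma\cdot\frac{\Gamma}{(n-1)\rho}\le\frac Cn.$$
The value after deletion does not involve $Z_j$. Hence replacing $Z_j$ by any other value changes $g_i$ by at most $C/n$.

Now $EV_3=0$. Reveal the $Z_j$ one at a time, and let $J_j$ count the earlier units in the wave of $j$ that have $\xi_i=1$. The Doob martingale increments of $V_3$ satisfy
$$|D_j|\le C(\xi_j+\omega+J_j/n).$$
They are thus bounded by $C$, and their conditional variances sum to at most $C(\bar J+J)$. Freedman's (1975) inequality states that a martingale with increments bounded by $b$ exceeds $x$ in absolute value, with total conditional variance at most $v$, with probability at most $2\exp\{-x^2/(2v+2bx/3)\}$. On $\{J\le2\bar J\}$, it gives $|V_3|\le C\sqrt{\bar Jt}$ except with probability $2e^{-t}$. Dividing by $J$ finishes the proof. ∎

*Proof of Theorem 1.* The case $\epsilon\ge1$ is trivial, so assume $\epsilon<1$. Take $C_2\ge e$ and $C_3\ge1$. Then (3) gives $C_1\log^2(e/\epsilon)\le T$, so $r\ge1$ and at most $T$ waves are used. Also $\epsilon\ge1/N$, so $nr\ge cN/\log^2N$ with $c$ independent of $C_2$. The cells have volume $h^q\le h^p\le\epsilon$.

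Condition on the history before a call $(d,S)$, and let $\pi$ be its propensity. On a cell $Q\subset S$, the propensity is constant. Also $\bar A_i$ is independent of $A_i$ given $X_i$. The two population arm means therefore differ by $E\{\tau_n(X;\pi)\mid X\in Q\}$. Each arm has $\omega\ge ch^q$.

Apply Lemma 1, Lemma 2 with $t=3\log N$, and (1). Except with probability $CN^{-3}$, for $f=\tau_n/c_0$ and all $x\in Q$,
$$|\hat f(x)-f(x;d)|\le\eta|S|+Ch^p+C\Big(\frac{\log^3N}{Nh^q}\Big)^{1/2}.$$
Choose $C_3$ so that the second term is at most $\eta\epsilon/3$. The third term is then at most $C\epsilon\,C_2^{-(2p+q)/(2p)}$. For large $C_2$, this is at most $\eta\epsilon/3$, and the sample size condition of Lemma 2 holds.

There are at most $CN$ cells and at most $N$ calls. So all calls are accurate with probability at least $1-C/N$. Proposition 1 and the density bound then give the second claim of (i), and $\mathcal R_n(\hat d)\le C\epsilon^2$. Regret is always at most 2, so the bound in expectation follows.

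For (ii), take $f=\tau/c_0$. By Lemma 1, the error acquires one more term, $C\sqrt{k/(n\rho)}$. This is at most $\eta\epsilon/3$ for the enlarged $\epsilon$ and large $C_2$. The rest of the proof is unchanged. ∎

## S4 Proofs of Theorems 2(i) and 3(i)

In all lower bounds, outcomes take values in $\{-1,1\}$, and $\mu=0$ unless stated otherwise. We will use the fact that, for any regimes $d$ and $d^*$,
$$\mathcal R(d)\ge\int(d^*-d)\,\tau(\cdot;d),\tag{6}$$
and likewise for $\mathcal R_n$ with $\tau_n$.

Let $1/h$ be an even integer. Let $b\le1$ be a multiple of $2h$ in $[h^p,3h^p]$. Cut the slab $\{x_1\le b\}$ into cubes of side $h$, pair the cubes, and give each pair a sign. On a cube $Q$, put
$$\phi(x)=\pm\tfrac12h^{p-1}\,\mathrm{dist}_\infty(x,\partial Q),$$
using the sign of the pair on its first cube and the opposite sign on its second. Off the slab, put $\phi(x)=(x_1-b)/2$.

Then $|\phi|\le1/2$, and $\phi$ is $p$-Hölder with constant 1. Moreover, for all $t>0$,
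$$|\{|\phi|\le t\}|\le4qtb/h^p+2t\le14qt.$$
Hence $\int_D|\phi|\ge|D|^2/(28q)$ for every set $D$.

The regime $d^*=\{\phi>0\}$ has volume $1-b/2$, whatever the signs. Set
$$\kappa=\frac1{56q},\qquad\delta(x,s)=\phi(x)+\kappa(s-\varrho|d^*|),$$
where $\varrho=1$ for $\mathcal R$ and $\varrho=1-(1-\rho)^{n-1}$ for $\mathcal R_n$. Assumptions 1–4 hold, and the relevant treatment effect is $\phi(x)+\kappa\varrho(|d|-|d^*|)$. With $D=d\,\triangle\,d^*$, (6) bounds the regret below by
$$\int_D|\phi|-\kappa|D|^2\ge\frac12\int_D|\phi|.$$

We finish with Assouad's method (Tsybakov, 2009, Chapter 2). Changing one sign alters the mean outcome only for units in that pair of cubes, and by at most $h^p$. All means lie in $[-3/4,3/4]$. The laws of the covariates and the network, and the assignment rule given the past, do not change. By the chain rule, the Kullback–Leibler divergence between the two experiments is at most $CNh^{2p+q}$.

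Take $h$ of order $N^{-1/(2p+q)}$, small enough that the total variation distance is at most $1/2$. For any regime, the contributions of a pair to $\int_D|\phi|$ under its two signs add up to at least $ch^{p+q}$. Average over the signs and sum over the $b/(2h^q)$ pairs. The expected regret is then at least $cbh^p\ge ch^{2p}$, which proves Theorem 2(i).

Taking $\kappa=0$ and $b=1$ instead gives $ch^p$, which proves Theorem 3(i). ∎

## S5 Proof of Theorem 2(ii)

Put
$$T'=3T+1,\qquad m=\lceil\sqrt{8T'}\,\rceil,\qquad\beta=10^{-3},\qquad L=\beta^{-m},\qquad\lambda_r=\beta^{m+r}.$$
We hide a root among $L$ intervals. Each comparison with the root will first require the discovery of $m$ random signs.

**Construction.** Let $w(x)=(I\{x_1\le1/2\},I\{x_1>1/2\})$. For an exposure $s$, write $z=s_1+s_2$ and $y=s_1-s_2$. Let $z_j=1/4+j/(4L)$ for $0\le j\le L$.

Draw independent uniform signs $b_{jr}$, for columns $0\le j\le L$ and levels $1\le r\le m$. Independently draw $\theta$ uniformly from $\{1,\dots,L\}$.

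Let $\varphi_r(z)$ interpolate linearly the values $\lambda_rb_{jr}$ at the points $z_j$, and be constant outside $[1/4,1/2]$. Put $\bar\varphi_r=\varphi_1+\dots+\varphi_r$. Let $\chi(t)$ equal 1 for $|t|\le1/4$ and 0 for $|t|\ge1/2$, and be linear in between. Define the gates
$$\chi_0=1,\qquad\chi_r(z,y)=\chi\big[\{y-\bar\varphi_r(z)\}/\lambda_r\big].$$

Let $e_\theta(z)$ equal 1 for $z\le z_{\theta-1}$ and $-1$ for $z\ge z_\theta$, and be linear in between. Let $\psi$ be continuous, equal to the identity on $[1/4,1/2]$, and of slope $1/2$ elsewhere. Set
$$\Phi=\sum_{r=1}^m\varphi_r\chi_{r-1},\qquad\Psi=\psi(z)+\lambda_{m+1}\chi_me_\theta(z),\qquad F=\tfrac12(\Psi+\Phi,\ \Psi-\Phi).$$

If $\chi_r>0$, then $\chi_{r-1}=1$. So at most one gate is strictly between 0 and 1 at any point. We have $\sum_r|\varphi_r'|\le9\beta$, and a gate in transition contributes at most $4\beta$ to either partial derivative of $\Phi$ or $\Psi$. Hence $\Phi$ and $\Psi-\psi$ are $13\beta$-Lipschitz in $(z,y)$ for the $\ell_1$ norm.

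It follows that each coordinate of $F$ is 1-Lipschitz in $s$ and increases by at least $\|s'-s\|_1/8$ when $s\le s'$. Each coordinate also takes values in $[0.05,0.4]$.

Let $\zeta(x)$ equal 1 for $x_1\le0.45$ and 0 for $x_1\ge0.55$, and be linear in between. Define
$$\delta(x,s)=\zeta(x)F_1(s)+\{1-\zeta(x)\}F_2(s)-\min(x_1,1-x_1).$$
Assumptions 1–4 hold.

**Small regret locates $\theta$.** Let $s=s_d$. On the left half of $\mathcal X$, the effect $\tau(x;d)$ has the sign of $F_1(s)-x_1$ and at least one tenth of its magnitude. The best-response set there has volume $F_1(s)$, so the misassigned volume is at least $|F_1(s)-s_1|$. The right half is symmetric. Therefore
$$\mathcal R(d)\ge c\|F(s)-s\|_1^2\ge c\max(|\Phi-y|,|\Psi-z|)^2.$$

At $y=\bar\varphi_m(z)$, all gates equal 1 and $\Phi=y$. Since $\Phi$ is $13\beta$-Lipschitz, $|\Phi-y|<\lambda_{m+1}$ forces $|y-\bar\varphi_m(z)|\le2\lambda_{m+1}$, and hence $\chi_m=1$. If also $|\Psi-z|<\lambda_{m+1}$, then $z\in(z_{\theta-1},z_\theta)$. Thus
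$$\mathcal R(d)<c\lambda_{m+1}^2\quad\Longrightarrow\quad\chi_m>0\ \text{ and }\ z\in(z_{\theta-1},z_\theta)\ \text{ at }s_d.\tag{7}$$

**Reduction to evaluations.** On the complete graph, $\bar A_i$ takes at most three values in a wave, according to the value of $A_iw(X_i)$. A wave can therefore be simulated from three evaluations of $F$. Add a final evaluation at $s_{\hat d}$, for a total of at most $T'$.

An evaluation has *index* $j$ if $z\in[z_{j-1},z_j]$. Ties are broken in a fixed way, and the two outer regions have indices 1 and $L$. An evaluation of index $j$ involves only columns $j-1$ and $j$. Call it *open* if $\chi_m>0$. Only open evaluations depend on $\theta$.

**Few separated evaluations are open.** We reveal the signs gradually, in order of level within each column. At an evaluation, first reveal its two columns down to the larger of their current depths. Then, as long as the current depth $r$ is less than $m$ and $\chi_r>0$, reveal level $r+1$ in both columns. Call the number of levels added in this second stage the *gain*.

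The revealed signs and $\theta$ determine the answer. Hence the unrevealed signs remain independent and uniform given the past.

When a fresh level $r$ is revealed, one of its two signs has interpolation weight at least $1/2$. Flipping that sign shifts $\bar\varphi_r(z)$ by at least $\lambda_r$. The values of $\bar\varphi_r(z)$ for which $\chi_r>0$ form an open interval of length $\lambda_r$. So $\chi_r>0$ with conditional probability at most $1/2$, and each gain has conditional mean at most 2.

At the end, split the evaluated indices into maximal runs of consecutive integers. Each run has diameter less than $T'$, and different runs use disjoint columns. The depth of a column is at most the total gain in its run. A run that contains an open evaluation therefore has total gain at least $m$.

Call an open evaluation *new* if its index is at distance at least $T'$ from the indices of all earlier open evaluations. New evaluations lie in different runs. Their number $R$ thus satisfies $ER\le2T'/m$, and
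$$P(R>m)\le2T'/m^2\le1/4.$$

**Few comparisons do not suffice.** Every open evaluation has an index within $T'^2$ of that of a new evaluation made no later. Say that a new evaluation *hits* if its index is within $T'^2$ of $\theta$. The conclusion of (7) for $\hat d$ implies a hit.

Before the first hit, all answers are determined by the signs and by the side on which $\theta$ lies relative to each new evaluation. Fix the signs and all randomness other than $\theta$. If none of the first $r$ new evaluations hits, the index of the next one has at most $2^r$ possible values. So the first hit occurs among the first $m$ new evaluations for at most $2^m(2T'^2+1)$ values of $\theta$.

The probability of a hit is therefore at most
$$\frac14+\frac{2^m(2T'^2+1)}{1000^m}\le\frac12.$$
By (7), the average of $E\,\mathcal R(\hat d)$ over these models is at least $c\lambda_{m+1}^2\ge ce^{-C\sqrt T}$.

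**The finite-network regret.** In these models, Lemma 1 gives $|\mathcal R_n-\mathcal R|\le Cn^{-1/2}$. If this is at most half the bound just proved, the claim for $\mathcal R_n$ follows. Otherwise $1/n\ge ce^{-C\sqrt T}$. Theorem 2(i) then gives the lower bound $c/(nT)\ge ce^{-C\sqrt T}$, after enlarging $C$. ∎

## S6 Proofs of Theorems 3(ii) and 3(iii)

*Part (ii).* Split $[0,1]$ into $8T$ equal intervals. Let $\phi_j$ be the tent of height $1/(16T)$ supported on the $j$th interval. Set $\delta(x,s)=s/4$ and $\mu(x,s)=-s^2/4+\phi_j(s)$. Then $V(d)=\phi_j(|d|)$.

Each wave involves at most two exposures. Run the procedure in the model with no tent. Its exposures and the point $|\hat d|$ meet the interiors of at most $2T+1\le3T$ intervals. For uniform $j$, the $j$th interval is missed with probability at least $5/8$. On that event, the run in model $j$ can be coupled to be identical, and it has $V(\hat d)=0$. The expected loss is at least $5/(128T)$. ∎

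*Part (iii).* We use the following consequence of Theorem 1.1 of Chen, Cheng and Tang (2017). There are constants $\epsilon_0,c_1>0$ such that, for all large $m$, a randomized algorithm needs at least $2^{c_1m/\log m}$ pure-profile payoff queries to find an $\epsilon_0$-approximate Nash equilibrium, with probability at least $1/2$, in every $m$-player binary-action game with payoffs in $[0,1]$. Take $m=\lceil C\log^2N\rceil$, with $C$ large enough that this number exceeds $2N$.

Given such a game, let $g_j(v)$ be player $j$'s expected gain from action 1 over action 0 at the mixed profile $v\in[0,1]^m$. Then $|g_j|\le1$, and its partial derivatives are bounded by 2 in absolute value.

Split $\mathcal X$ into $m$ equal slabs along $x_1$. Let $\phi_j$ vanish off slab $j$. On the first half of that slab let it be a tent in $x_1$ of height $1/(4m)$, and on the second half the negative of its mirror image. Its positive part satisfies $\int\phi_j^+=1/(16m^2)$.

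Take $k=m+1$, with $w_j=4m\phi_j^+$ for $j\le m$ and $w_{m+1}=1-\sum_{j\le m}w_j$. Define $v_j(s)=\min(4ms_j,1)$ and
$$\delta(x,s)=\phi(x,s)-\tfrac12\big(\|s\|_1-\tfrac12\big),\qquad\phi(x,s)=\tfrac18\sum_{j\le m}\phi_j(x)\,g_j\{v(s)\}.$$
The function $\phi$ is $1/4$-Lipschitz in $s$. So Assumptions 1–3 and the substitutes condition hold.

Each outcome can be simulated with two payoff queries. For a unit in slab $j$, draw a pure profile from $v(\bar A_i)$ and query both actions of player $j$. This gives an unbiased estimate of $A_i\delta(X_i,\bar A_i)$ in $[-1,1]$. Draw $Y_i\in\{-1,1\}$ with that mean. The entire experiment uses at most $2N$ queries.

For a regime $d$, put $v=v(s_d)$, so that $v_j=16m^2\int d\,\phi_j^+$. By antisymmetry, there is a regime $d^*$ of volume $1/2$ that follows the sign of $\phi(\cdot,s_d)$. Then (6) gives
$$\mathcal R(d)\ge\int(d^*-d)\,\phi(\cdot,s_d)+\tfrac12\big(|d|-\tfrac12\big)^2\ge\frac1{128m^2}\sum_j\big[\{g_j(v)\}_+-v_jg_j(v)\big].$$
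The last step keeps only the first half of each slab, which is valid because the integrand is nonnegative. The $j$th summand is player $j$'s gain from a best deviation. Hence $v$ is a $128m^2\mathcal R(d)$-approximate equilibrium.

For some game, we must therefore have $\mathcal R(\hat d)>\epsilon_0/(128m^2)$ with probability at least $1/2$. This gives the bound $c(\log N)^{-4}$.

Finally, each of these models has a Nash regime. Take a mixed equilibrium $v$ of the game. In the first half of slab $j$, treat a set carrying the fraction $v_j$ of $\int\phi_j^+$. In the second half, treat the complement of its mirror image. This regime has volume $1/2$ and regret zero. ∎
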